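\documentclass{amsart}
\usepackage{mathtools,amssymb}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Ledoit-P\'ech\'e Law under Marginal Moment Bounds]{A Ledoit-P\'ech\'e Law for Individual Eigenvectors under Marginal Moment Bounds}
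\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Ledoit-P\'ech\'e law recovers the true variance $\bu_i^*\Sigma\bu_i$ of a sample principal component from the sample eigenvalues. It fails for mixtures and for elliptical data, and we show that no formula in the eigenvalues alone can repair it. We prove a corrected law, in which each observation is reweighted by its leverage at a complex ridge parameter. We assume only that the $N$ observations are i.i.d., that the dimension is $O(N)$, that $\Sigma$ is bounded, and that one-dimensional marginals satisfy $L^p$-$L^2$ moment bounds for every $p$. The law holds simultaneously for all eigenvectors with eigenvalue at least $1/\log N$, with error $N^{-c}$ for a small explicit $c>0$. For well-conditioned $\Sigma$ in proportional dimension, it gives a \emph{bona fide} shrinkage estimator that asymptotically attains the oracle Minimum Variance loss, provided a vanishing fraction of the eigenvalues lie in $(0,1/\log N)$. A small-ball condition guarantees this.
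\end{abstract}

\maketitle

\section{Introduction}

Let $\y_1,\dots,\y_N$ be independent copies of a random vector $\y\in\mathbb{R}^M$. Put $\Sigma:=\E\y\y^*$, $\x_\mu:=N^{-1/2}\y_\mu$ and $\phi:=M/N$. We write the sample covariance matrix and its spectral decomposition as
\begin{equation}
S:=\sum_{\mu=1}^N\x_\mu\x_\mu^*=\sum_{i=1}^M\lambda_i\bu_i\bu_i^*,\qquad \lambda_1\ge\dots\ge\lambda_M .
\end{equation}
Its resolvent is $R=R(z):=(S-z)^{-1}$, where $z=E+\ii\eta$ and $\eta>0$. Both $M$ and the law of $\y$ may depend on $N$.

\begin{assumption}\label{as:main}
There are constants $K$ and $(K_p)_{p\ge2}$, independent of $N$, such that $M\le KN$, $\|\Sigma\|\le K$, and
\begin{equation}\label{eq:moments}
\E|\bv^*\y|^p\le K_p\,(\bv^*\Sigma\bv)^{p/2}\qquad\text{for all }\bv\in\mathbb{R}^M,\ p\ge2 .
\end{equation}
\end{assumption}

Condition \eqref{eq:moments} looks at one direction at a time. It holds for linear images of vectors with independent standardized coordinates having bounded moments, for log-concave vectors, and for every vector that is sub-Gaussian relative to its covariance. It survives multiplication by an independent scalar with unit second moment and bounded higher moments. It also survives finite mixing with weights bounded below. In particular, it does not imply that $|\y|^2$ concentrates.

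\begin{definition}[Stochastic Domination]
For nonnegative random variables we write $\xi\prec\zeta$ if $\Prob(\xi>N^\epsilon\zeta)\le N^{-D}$ for all $\epsilon,D>0$ and $N\ge N_0(\epsilon,D)$. We write $O_\prec(\zeta)$ for a quantity whose modulus is $\prec\zeta$. The threshold $N_0$ depends on the law of $\y$ only through the constants in our hypotheses.
\end{definition}

\begin{definition}[Shrinkage Oracle and Loss Function]
A \emph{shrinkage estimator} is a matrix $\hat\Sigma=\sum_i\hat D_i\bu_i\bu_i^*$ with $\hat D_i>0$ that is scalar on $\ker S$. It is \emph{bona fide} if it can be computed from the data. Its Minimum Variance loss \cite{LW} is
\begin{equation}
\mathcal{L}^{MV}(\hat\Sigma,\Sigma):=\frac{M\Tr(\hat\Sigma^{-1}\Sigma\hat\Sigma^{-1})}{(\Tr\hat\Sigma^{-1})^2}-\frac{M}{\Tr\Sigma^{-1}} .
\end{equation}
This loss and the Frobenius loss are both minimized by the \emph{oracle} $\Sigma^{\mathrm{or}}:=\sum_id_i\bu_i\bu_i^*$. Here $d_i:=\bu_i^*\Sigma\bu_i$ if $\lambda_i>0$, and on $\ker S$ these numbers are replaced by their average.
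\end{definition}

Thus the central task of shrinkage estimation is to learn the numbers $\bu_i^*\Sigma\bu_i$ from the data. For $\y=\Sigma^{1/2}\mathbf{z}$, with $\mathbf{z}$ having i.i.d.\ coordinates, Ledoit and P\'ech\'e \cite{LP} found an answer whose empirical form is
\begin{equation}\label{eq:LP}
\bu_i^*\Sigma\bu_i\approx\delta_i:=\frac{\lambda_i}{|1-N^{-1}\Tr SR(\lambda_i+\ii\eta)|^2},\qquad \eta\text{ small}.
\end{equation}
Latimer and Robinson \cite{LR} gave the optimal rate for the averaged law with Gaussian data, and asked how closely a bona fide estimator can follow the oracle. We ask whether the oracle can be followed at all once the model of independent coordinates is dropped. There are two obstacles. Throughout, $a:=1/\log N$.

The first obstacle is that the eigenvalues no longer contain enough information.

\begin{proposition}\label{prop:impossible}
Let $M=N$ be large. There is a family of laws satisfying Assumption \ref{as:main} with absolute constants such that, for any functions $\tilde d_i$ of $(\lambda_1,\dots,\lambda_M)$, some law in the family has
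\begin{equation}
\E\,\frac1M\sum_{i:\lambda_i\ge a}|\tilde d_i-\bu_i^*\Sigma\bu_i|\ge\frac1{60}.
\end{equation}
\end{proposition}

The second obstacle is that nearby eigenvalues need not have nearby oracle values. Let $M=N/2$, and let $\y$ be $(\sqrt2\,\mathbf{z},0)$ or $(0,\sqrt3\,\mathbf{z})$ with equal probability, where $\mathbf{z}$ is standard Gaussian in $\mathbb{R}^{M/2}$. Then $S$ has two diagonal blocks, whose Mar\v{c}enko-Pastur spectra overlap. Each $\bu_i^*\Sigma\bu_i$ equals $1$ or $3/2$, and both values occur with positive frequency in every fixed interval of the overlap. So no estimate of local averages can identify the oracle.

One change to \eqref{eq:LP} overcomes both obstacles.

\begin{definition}
The \emph{leverage} of the $\mu$th observation is $h_\mu(z):=\x_\mu^*R(z)\x_\mu$. We set
\begin{equation}\label{eq:dhat}
\hat S(z):=\sum_{\mu=1}^N\frac{\x_\mu\x_\mu^*}{|1-h_\mu(z)|^2},\qquad
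\hat d_i:=\sum_{\mu=1}^N\frac{(\bu_i^*\x_\mu)^2}{|1-h_\mu(\lambda_i+\ii\eta)|^2}.
\end{equation}
\end{definition}

Replacing every leverage by the average leverage turns $\hat d_i$ into $\delta_i$. Our main result says that, on a short spectral window, $\Sigma$ is close to the observable matrix $\hat S$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:main} hold, fix $0<\gamma\le1/20$, and put $\eta=N^{-\gamma}$. Let $P_E$ be the spectral projection of $S$ onto $[E-\eta,E+\eta]$. Then
\begin{equation}\label{eq:window}
\sup_{E\ge a}\big\|P_E\big(\hat S(E+\ii\eta)-\Sigma\big)P_E\big\|\prec\eta^{1/250}.
\end{equation}
In particular,
\begin{equation}\label{eq:main}
\max_{i:\lambda_i\ge a}\big|\hat d_i-\bu_i^*\Sigma\bu_i\big|\prec\eta^{1/250}.
\end{equation}
\end{theorem}

No regularity of the spectrum is assumed. The theorem covers edges, cusps, spikes at or near the critical value, and outliers created by a single long observation. On the event $\lambda_M\ge a$, it recovers $\Sigma^{\mathrm{or}}$ in operator norm.

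When quadratic forms concentrate, even very weakly, all leverages nearly agree. The classical formula then holds for individual eigenvectors.

\begin{corollary}\label{cor:LP}
In the setting of Theorem \ref{thm:main}, suppose that $|\y^*A\y-\Tr\Sigma A|\prec N^{1-3\gamma}$ uniformly in deterministic $A$ with $\|A\|\le1$. Then
\begin{equation}
\max_{i:\lambda_i\ge a}|\delta_i-\bu_i^*\Sigma\bu_i|\prec\eta^{1/250}.
\end{equation}
\end{corollary}

To obtain a complete estimator, give each $\lambda_i\ge a$ the value $\hat d_i$. Give the remaining eigenvalues, if there are any, the common value that makes the total equal to $\Tr S$. Truncate all values to $[1/K,K]$, and call the resulting shrinkage estimator $\hat\Sigma$.

\begin{corollary}\label{cor:MV}
In the setting of Theorem \ref{thm:main}, suppose that $\Sigma\ge1/K$ and $M\ge N/K$, with $K$ known. Let $n_0:=\#\{i:0<\lambda_i<a\}$. Then
\begin{equation}\label{eq:MV}
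0\le\mathcal{L}^{MV}(\hat\Sigma,\Sigma)-\mathcal{L}^{MV}(\Sigma^{\mathrm{or}},\Sigma)\le C_K\frac{n_0}{M}+O_\prec(\eta^{1/250}).
\end{equation}
The same bound holds for $M^{-1}\Tr(\hat\Sigma-\Sigma^{\mathrm{or}})^2$. Suppose further that $\Prob(|\bv^*\y|\le u)\le\psi(u)$ for all unit vectors $\bv$ and all $N$, where $\psi(u)\to0$ as $u\downarrow0$. Then $n_0/M\to0$ in probability, and hence so does the excess loss.
\end{corollary}

\begin{remark}
The exponents have not been optimized. The content of these results is that the oracle can be learned in this generality. We do not obtain the $N^{-1}$ rate of excess loss discussed in \cite{LR} for Gaussian data.
\end{remark}

\section{Relation to Previous Works}

The results of \cite{LP}, the estimator of Ledoit and Wolf \cite{LW}, the short proof of Benaych-Georges \cite{BG}, and the local law of \cite{LR} all concern averages of the $\bu_i^*\Sigma\bu_i$. Our starting point is the block Green function $G$ of Knowles and Yin \cite{KY}, as it is used in \cite{LR}. One corner of $G$ carries the oracle. The diagonal entries of the other corner satisfy $1-h_\mu=-zG_{\mu\mu}$. In \cite{KY,LR} these entries are all close to one deterministic number. Formula \eqref{eq:dhat} comes from keeping them distinct.

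Individual oracle values were studied by Ding, Li and Yang \cite{DLY} and by Lin and Pan \cite{LinPan}; see also \cite{Nyk}. These are the closest results to ours. They assume independent coordinates and regularity of the limiting spectrum, with finitely many well separated spikes allowed in \cite{DLY}. Under such assumptions the rates of \cite{LinPan}, from $N^{-1/2}$ in the bulk to $N^{-1/6}$ at the edges, are much better than ours. The recent local laws \cite{FMPW,MM} allow dependent coordinates, but they require quadratic forms to concentrate and work in regular parts of the spectrum. We remove independence of the coordinates, concentration, and spectral regularity, and the law itself changes as a result.

El Karoui \cite{EK} analyzed the failure of the Mar\v{c}enko-Pastur equation for elliptical data, and our equation \eqref{eq:dyson} is of the type that arises there. Sample splitting \cite{Lam} and cross-validation \cite{Bartz} estimate the variances along eigenvectors of a subsample, whereas \eqref{eq:main} concerns the eigenvectors of $S$ itself. The weights in \eqref{eq:dhat} are those of Allen's leave-one-out formula for regression \cite{Allen}, at the ridge parameter $-z$. In this analogy, \eqref{eq:LP} corresponds to generalized cross-validation \cite{GHW}.

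Two further ideas are borrowed. We control eigenvector overlaps by traces of powers of $(\Imag R)B$, following Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES}. We bound a stability operator using the imaginary part of the self-consistent equation, following Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK}. The usual next step is a spectral gap for that operator, which fails in the two-block example above. Our replacement, Lemma \ref{lem:kernel}, uses only the finite rank of the underlying kernel.

\section{Tools}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert-Schmidt and trace norms. Real and imaginary parts of matrices are taken entrywise. For complex symmetric matrices they agree with the Hermitian real and imaginary parts. Each moment of each random variable that we estimate is bounded by a power of $N$. Therefore $\xi\prec\zeta$ implies $\E\xi\prec\E\zeta+N^{-D}$ for every $D$, and we use this without comment. From now on $\y:=\y_1$ and $\x:=\x_1$, and a superscript $\circ$ means that this observation has been deleted.

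\begin{lemma}\label{lem:prob}
Let $b\ge N^{-C}$ be deterministic.
\begin{enumerate}
\item If $A$ is independent of $\x$, then $|\x^*A\x|\prec\|A\|_1/N$ and $|A\x|\prec\|A\|_2/\sqrt N$.
\item If $\xi_1,\dots,\xi_N\in\mathbb{C}^M$ are independent, $|\xi_\mu|^2\prec b$ and $\|\sum_\mu\E\xi_\mu\xi_\mu^*\|\prec b$, then $\|\sum_\mu\xi_\mu\xi_\mu^*\|\prec b$.
\item Let $\xi$ be a function of the data. Suppose that for each $\mu$ there is $\xi^{(\mu)}$, not depending on $\y_\mu$, with $|\xi-\xi^{(\mu)}|\prec b$. Then $|\xi-\E\xi|\prec\sqrt N\,b$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), take a singular value decomposition of $A$ and apply \eqref{eq:moments} with the inequalities of H\"older and Minkowski. For (2), truncate at $|\xi_\mu|^2\le b':=N^\epsilon b$ and use the matrix Chernoff bound \cite{Tropp}. It states that independent positive semidefinite $A_\mu$ with $\|A_\mu\|\le b'$ and $\|\sum\E A_\mu\|\le b'$ satisfy $\Prob(\|\sum A_\mu\|\ge ub')\le M(e/u)^u$ for $u\ge e$. Part (3) is Burkholder's inequality for the Doob martingale of $\xi$.
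\end{proof}

In particular $|\x|\prec1$ and $\|S\|\prec1$. Fix a deterministic sequence $\ell=N^{o(1)}$ such that $\Prob(\|S\|+1>\ell)$ decays faster than every power of $N$. The estimates of this section are uniform in
\begin{equation}\label{eq:domain}
a\le E\le\ell,\qquad \omega\le\eta\le1,\qquad\text{where }\omega:=N^{-1/20}.
\end{equation}
On this domain $|z|+|z|^{-1}\prec1$.

\subsection{The self-consistent equation}
Put $g_\mu:=1-h_\mu$. The Sherman-Morrison formula gives
\begin{equation}\label{eq:SM}
g_1^{-1}=1+\x^*R^\circ\x,\qquad R=R^\circ-g_1R^\circ\x\x^*R^\circ,\qquad R\x=g_1R^\circ\x .
\end{equation}
Let $\Pi:=\E R^\circ$, and define the following deterministic functions of the single vector $\y$:
\begin{equation}
q:=\x^*\Pi\x,\qquad g:=\frac1{1+q},\qquad s:=|g|\Imag q=\frac{|\Imag g|}{|g|}\in[0,1].
\end{equation}
We have $s>0$ unless $\y=0$. Since $\Imag(zR^\circ)\ge0$, both $|g_1|$ and $|g|$ are at most $|z|/\eta$. Finally, set
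\begin{equation}
\Theta:=\E[g\,\y\y^*],\qquad \Delta:=-\Imag\Theta=\E[s|g|\,\y\y^*]\ge0 .
\end{equation}

\begin{lemma}\label{lem:dyson}
For deterministic unit vectors $\bv,\bw$ and deterministic $A$ with $\|A\|\le1$,
\begin{equation}\label{eq:iso}
|\bv^*(R^\circ-\Pi)\bw|+|\x^*(R^\circ-\Pi)A\x|+|g_1^{-1}-g^{-1}|\prec\omega^7,\qquad |g_1/g-1|\prec\omega^6 .
\end{equation}
Moreover,
\begin{equation}\label{eq:dyson}
\|(\Theta-z)\Pi-I\|\prec\omega^4,\qquad \|\Pi^{-1}-(\Theta-z)\|\prec\omega^3 .
\end{equation}
For large $N$,
\begin{equation}\label{eq:ward}
-\Imag\Pi^{-1}\ge\Delta,\qquad \Pi\Delta\Pi^*\le\Imag\Pi,\qquad\Pi^*\Delta\Pi\le\Imag\Pi .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:SM} and Lemma \ref{lem:prob}(1), deleting one more observation changes $\bv^*R^\circ\bw$ by $O_\prec(N^{-1}\eta^{-3})$. Lemma \ref{lem:prob}(3) therefore bounds $\bv^*(R^\circ-\Pi)\bw$ by $O_\prec(N^{-1/2}\eta^{-3})=O_\prec(\omega^7)$. Conditioning on $\x$ gives the rest of \eqref{eq:iso}.

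Next, $\|\E R-\Pi\|\prec N^{-1}\eta^{-3}$ by the same one-observation bound. By exchangeability,
\[
I=\E[(S-z)R]=\E[g_1\y\y^*R^\circ]-z\E R .
\]
We have $|g_1-g|\prec\omega^5$ and $|\bv^*\y\,\y^*R^\circ\bw|\prec\eta^{-1}$. Thus replacing $g_1$ by $g$ costs $O_\prec(\omega^4)$ in norm, and $\E[g\y\y^*R^\circ]=\Theta\Pi$ by independence. This is the first bound in \eqref{eq:dyson}. The second follows because $\|\Theta-z\|\prec\eta^{-1}$.

Since $\eta\ge\omega$, we get $-\Imag\Pi^{-1}\ge\Delta$. The last two inequalities follow from $\Imag\Pi=\Pi(-\Imag\Pi^{-1})\Pi^*=\Pi^*(-\Imag\Pi^{-1})\Pi$.
\end{proof}

\subsection{Stability without a spectral gap}
Let $\y'$ be an independent copy of $\y$. A prime on a function means evaluation at $\y'$. On the space $L^2$ of functions of $\y$, consider the operator
\begin{equation}
(\cK v)(\y):=\E'[\cK(\y,\y')v'],\qquad \cK(\y,\y'):=N^{-1}gg'\,(\y^*\Pi\y')^2 .
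\end{equation}
Write $|\cK|$ for the operator with kernel $|\cK(\y,\y')|$.

\begin{lemma}\label{lem:kernel}
The operators $\cK$ and $|\cK|$ are contractions on $L^2$, and also for the seminorm $\E[s|v|]$. Furthermore,
\begin{equation}\label{eq:gL2}
\E|1-g|^2\le\phi,
\end{equation}
and every $v\in L^2$ satisfies
\begin{equation}\label{eq:coercive}
\big(\E[s|g||v|]\big)^2\le\phi\,\Real\E\big[\bar v\,(v-\cK v)\big].
\end{equation}
\end{lemma}

\begin{proof}
The kernel is symmetric, and \eqref{eq:ward} gives
\begin{equation}\label{eq:perron}
|\cK|s=|g|\,\x^*\Pi\Delta\Pi^*\x\le s .
\end{equation}
The contraction properties follow from Schur's test and Fubini's theorem.

Suppose that $h(\y,\y')=\sum_{l=1}^r\alpha_l(\y)\beta_l(\y')$ with $\alpha_l,\beta_l\in L^2$. Then
\begin{equation}\label{eq:rank}
\big(\E|h(\y,\y)|\big)^2\le r\,\E|h(\y,\y')|^2 .
\end{equation}
Indeed, multiply all $\alpha_l$ by a common unimodular function so that $h(\y,\y)\ge0$. Then \eqref{eq:rank} says that the trace of an operator of rank at most $r$ is at most $\sqrt r$ times its Hilbert-Schmidt norm.

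Choose a measurable square root of $g$ and put $k(\y,\y'):=N^{-1}\sqrt{g}\sqrt{g'}\,\y^*\Pi\y'$. This kernel has rank at most $M$, and
\[
\cK=Nk^2,\qquad k(\y,\y)=gq=1-g .
\]
Let $w:=|1-g|$. Applying \eqref{eq:rank} to $\sqrt{ww'}\,k$ gives
\[
(\E w^2)^2\le\phi\,\E[w\,|\cK|w]\le\phi\,\E w^2,
\]
which is \eqref{eq:gL2}.

The point $\y=0$ contributes nothing to the left side of \eqref{eq:coercive} and a nonnegative amount to the right side. By density, we may therefore assume that $v=s\varphi$ with $\varphi$ bounded. Consider
\[
h:=\sqrt{ss'}\,(\varphi\bar k-k\varphi'),
\]
which has rank at most $2M$. On the diagonal, $|h(\y,\y)|=2|v||\Imag g|=2s|g||v|$. By symmetry and \eqref{eq:perron},
\[
N\E|h(\y,\y')|^2=2\E\big[s|\varphi|^2\,|\cK|s\big]-2\Real\E[\bar v\,\cK v]\le2\Real\E[\bar v(v-\cK v)] .
\]
Now \eqref{eq:rank} gives \eqref{eq:coercive}.
\end{proof}

\begin{lemma}\label{lem:apriori}
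We have $\E|g|^2+\|\Delta\|\le C$ and $|g|^{-1}\prec1$. For $r\ge\eta$, both $S$ and $S^\circ$ have $O_\prec(Nr)$ eigenvalues within distance $r$ of $E$. Also,
\begin{equation}\label{eq:norms}
\|R\|_1+\|R^\circ\|_1+\|\Pi\|_1+\|\Pi\|_2^2\prec N .
\end{equation}
\end{lemma}

\begin{proof}
The bound on $\E|g|^2$ follows from \eqref{eq:gL2}. By H\"older's inequality and \eqref{eq:moments}, it implies $|\Theta\bw|\le C|\Sigma^{1/2}\bw|$ for all $\bw$, and $\|\Delta\|\le C$.

Since $N^{-1}\Tr\Theta\Pi=\E[1-g]$, taking the trace in \eqref{eq:dyson} gives $|\Tr\Pi|\prec N$. By \eqref{eq:iso}, $|\Tr R^\circ|\prec N$. The number of eigenvalues of $S^\circ$ within $r$ of $E$ is at most $2r\Imag\Tr R^\circ(E+\ii r)$. This proves the counting bound for $r\le1$. It is trivial for $r>1$, and it passes to $S$ by interlacing. Summing over dyadic $r$ bounds $\|R\|_1$ and $\|R^\circ\|_1$, and hence $\|\Pi\|_1$. Lemma \ref{lem:prob}(1) then gives $|g|^{-1}\le1+|q|\prec1$.

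Finally, Lemma \ref{lem:kernel} gives
\[
\|\Sigma^{1/2}\Pi\Sigma^{1/2}\|_2^2=\E|\y^*\Pi\y'|^2=N\E\big[|g|^{-1}\,|\cK|\,|g|^{-1}\big]\le N\E|g|^{-2}\prec N .
\]
By \eqref{eq:dyson}, every matrix $A$ satisfies $|z|\|\Pi A\|_2\le C\|\Sigma^{1/2}\Pi A\|_2+C\|A\|_2$. Take $A=\Sigma^{1/2}$, and then $A=I$, using that $\Pi$ is symmetric. This yields $\|\Pi\|_2^2\prec N$.
\end{proof}

We will use stability in the following matrix form. For $\kappa\in[\eta,1]$, put
\begin{equation}
W:=\Delta^{1/2}(\Pi^{-1}-\ii\kappa)^{-1}.
\end{equation}
If $\bw=(\Pi^{-1}-\ii\kappa)^{-1}\bv$, then $\bw^*(\Delta+\kappa)\bw\le|\bw||\bv|$ by \eqref{eq:ward}. Therefore
\begin{equation}\label{eq:W}
\|W\|\le\kappa^{-1/2},\qquad W\Pi^{-1}=\Delta^{1/2}+\ii\kappa W .
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\Gamma$ be deterministic with $\|\Gamma\|_1\prec1$, and put $V[\Gamma]:=\E[g^2(\y^*\Gamma\y)\,\x\x^*]$. If
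\begin{equation}\label{eq:approx}
\big\|W\big(\Pi^{-1}\Gamma-V[\Gamma]\Pi\big)\big\|_1\prec\kappa^{1/2},
\end{equation}
then $\E[s|\y^*\Gamma\y|]\prec\kappa^{1/6}$.
\end{lemma}

\begin{proof}
Since $|\y^*\Gamma\y|\prec1$ and $\E|g|^2\le C$, testing against unit vectors gives $\|V[\Gamma]\|\prec N^{-1}$. By \eqref{eq:norms}, the matrix $Z:=\Gamma-\Pi V[\Gamma]\Pi$ has $\|Z\|_1\prec1$. Hence \eqref{eq:W} and \eqref{eq:approx} give $\|\Delta^{1/2}Z\|_1\prec\kappa^{1/2}$.

Put $v:=g\,\y^*\Gamma\y$. Then $\E|v|^2\prec1$ and $v-\cK v=g\,\y^*Z\y$. By the definition of $\Delta$, we can write $\sqrt{s|g|}\,\y=\Delta^{1/2}\tilde\y$ with $\E\tilde\y\tilde\y^*\le I$. A singular value decomposition and the Cauchy-Schwarz inequality then give
\[
\E[s|v-\cK v|]\le\|\Delta^{1/2}Z\Delta^{1/2}\|_1\prec\kappa^{1/2}.
\]
Let $v_n:=n^{-1}\sum_{j=0}^{n-1}\cK^jv$, so that $v_n-\cK v_n=(v-\cK^nv)/n$. The two contraction properties and \eqref{eq:coercive} yield
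\[
\E[s|v-v_n|]\prec n\kappa^{1/2},\qquad \E[s|g||v_n|]\prec n^{-1/2}.
\]
Since $|g|^{-1}\prec1$, we have $|g|^{-1}\prec\min(1,|g|)$. Thus
\[
\E[s|\y^*\Gamma\y|]=\E[s|v|/|g|]\prec n\kappa^{1/2}+n^{-1/2}.
\]
Take $n=\lceil\kappa^{-1/3}\rceil$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Let $\eta=N^{-\gamma}$ and fix $E\in[a,\ell]$. Define
\begin{equation}
B:=\sum_\mu|g(\y_\mu)|^{-2}\x_\mu\x_\mu^*-\Sigma,\qquad F:=\eta\Imag R,\qquad T:=F^{1/2}BF^{1/2}.
\end{equation}
The matrices $B^\circ,F^\circ,T^\circ$ are defined in the same way with $\x$ deleted, keeping the same function $g$ and the same $\Sigma$. We have $0<F\le I$ and $\eta R=F^{1/2}\Omega$, where $\Omega$ is a unitary function of $S$. By Lemma \ref{lem:apriori},
\begin{equation}\label{eq:BF}
\|B\|\prec1,\qquad \Tr F\le\Tr F^{1/2}\prec N\eta,
\end{equation}
and likewise with $\circ$. Our goal is $\|T\|\prec\eta^{1/250}$.

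For a complex scalar or matrix $A$, write $A_+:=A$ and $A_-:=\bar A$. Given an even $p\ge2$ and $t>0$, put
\begin{equation}
H:=B(FB)^{p-2},\qquad \Gamma_\pm:=t^{1-p}\eta^2RHR_\pm=\Omega\,(T/t)^{p-1}\Omega_\pm .
\end{equation}
Since $B$ and $H$ are real,
\begin{equation}\label{eq:split}
\Tr(T/t)^p=t^{-p}\Tr(BFHF)=\frac1{2t}\Real\Tr B(\Gamma_--\Gamma_+).
\end{equation}
The weights in $B$ are chosen so that the $\Gamma_-$ term nearly cancels in expectation. Lemma \ref{lem:stab} will control the $\Gamma_+$ term.

We run the argument twice, with the following parameters.
\begin{center}
\begin{tabular}{lllll}
Case I: & $p=2$, & $t=1$, & $\kappa=\eta$, & $\cN:=N\eta$;\\[2pt]
Case II: & $p$ any fixed even number, & $t=\eta^{1/250}$, & $\kappa=\eta^{1/40}$, & $\cN:=N+\Tr(T/t)^p$.
\end{tabular}
\end{center}
In Case II we assume that
\begin{equation}\label{eq:trace}
\|T^\circ\|_1\prec N\eta^{1+1/18}.
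\end{equation}
This will be deduced from Case I. In both cases, \eqref{eq:BF} and the identity $(S-z)\Gamma_+=(\eta/t)BF^{1/2}(T/t)^{p-2}\Omega$ give
\begin{equation}\label{eq:Gnorm}
\|\Gamma_\pm\|_1\prec\cN,\qquad\|\Gamma^\circ_\pm\|_1\prec\cN^\circ,\qquad\|(S-z)\Gamma_+\|_1\prec\kappa\cN .
\end{equation}

An observation with large $|g|$ can create an eigenvalue near $E$ by itself, so it cannot be treated as a perturbation. Let $\chi_\mu$ be the indicator of $|g(\y_\mu)|\le\kappa^{-1}$, and let $\chi:=\chi_1$. Since $\E|g|^2\le C$,
\begin{equation}\label{eq:bad}
\E[1-\chi]\le C\kappa^2,\qquad\E[(1-\chi)|g|]\le C\kappa,\qquad\sum_\mu(1-\chi_\mu)\prec N\kappa^2 .
\end{equation}
The last bound is Lemma \ref{lem:prob}(2) for scalars.

\subsection{Deleting one observation}
Let $\tilde\Gamma_\pm:=t^{1-p}\eta^2R^\circ HR^\circ_\pm$. In this matrix $\x$ has been deleted from the two outer resolvents only.

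\begin{lemma}\label{lem:delete}
In both cases, uniformly in deterministic $A$ with $\|A\|\le1$,
\begin{equation}\label{eq:delete}
\chi\,|\x^*(\tilde\Gamma_\pm-\Gamma^\circ_\pm)A\x|\prec\kappa\cN^\circ/N,\qquad\chi\,\|\Gamma_\pm-\Gamma_\pm^\circ\|_1\prec\kappa\cN^\circ .
\end{equation}
Moreover,
\begin{equation}\label{eq:means}
\E\cN^\circ\le C\,\E\cN,\qquad\|\E\Gamma_\pm-\E\Gamma_\pm^\circ\|_1\prec\kappa\,\E\cN .
\end{equation}
\end{lemma}

\begin{proof}
Work on the event $\chi=1$. We claim that $\tilde\Gamma_\pm-\Gamma_\pm^\circ$ is a sum of a bounded number of terms $c\,J\x\x^*J'$, where $c$ is a random scalar, $J$ and $J'$ are independent of $\x$, and
\begin{equation}\label{eq:claim}
|c|\,\|J\|_1\|J'\|_1\prec\kappa N\cN^\circ .
\end{equation}
In Case I the difference is $\eta^2|g|^{-2}R^\circ\x\x^*R^\circ_\pm$, and the claim follows from \eqref{eq:norms}.

In Case II, put
\[
T_0:=T^\circ/t,\qquad Q_\pm:=(\kappa\eta)^{-1/2}\Omega^\circ_\pm,\qquad Q_0:=t^{-1/2}(F^\circ)^{1/2}.
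\]
All three matrices $Q$ have norm at most $(\kappa\eta)^{-1/2}$. By \eqref{eq:SM},
\[
F=(F^\circ)^{1/2}(I+\Xi)(F^\circ)^{1/2},\qquad\Xi:=-\Imag\big(\kappa g_1\,Q_+\x\x^*Q_+\big),
\]
and $\kappa|g_1|\prec1$. Set $\tilde T:=Q_0BQ_0=T_0+|g|^{-2}Q_0\x\x^*Q_0$. Then
\[
\tilde\Gamma_\pm=\kappa\eta\,Q_+\tilde T\big((I+\Xi)\tilde T\big)^{p-2}Q_\pm .
\]
Expand this product. The term containing no $\x$ is $\Gamma^\circ_\pm$. Every other term has the form
\[
O_\prec(\kappa\eta)\,J_0\x\x^*J_1\x\x^*\cdots\x\x^*J_j,\qquad j\ge1 .
\]
Here each $J_l$ equals $QT_0^{b_l}Q'$ for some $Q,Q'\in\{Q_+,Q_-,Q_0\}$, and $\sum_lb_l\le p-1$. If $b_l=0$, then $Q$ or $Q'$ is $Q_0$. This is because a factor $\tilde T$ separates any two copies of $\Xi$, and separates them from the ends of the product.

Let $\beta_l:=\|J_l\|_1/N$ and $\sigma_b:=\Tr|T_0|^b$. If $b_l=0$, then \eqref{eq:BF} gives $\beta_l\prec(\eta/(\kappa t))^{1/2}\le\kappa$. If $b_l\ge1$, then $\beta_l\le\sigma_{b_l}/(N\kappa\eta)$. By \eqref{eq:trace},
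\[
\frac{\sigma_1}{N\kappa\eta}\prec\eta^{\frac1{18}-\frac1{40}-\frac1{250}}\le\kappa .
\]
H\"older's inequality gives $\sigma_b\sigma_{b'}\le\sigma_1\sigma_{b+b'-1}$ for $b,b'\ge1$. Also $\sigma_b\le C\cN^\circ$ for $1\le b\le p$, and $\cN^\circ\ge N$. Together these bounds give
\[
\prod_{l=0}^j\beta_l\prec\kappa^j\,\frac{\cN^\circ}{N\kappa\eta}.
\]
Each inner factor satisfies $|\x^*J_l\x|\prec\beta_l$. This proves \eqref{eq:claim} with $J=J_0$ and $J'=J_j$.

The claim and Lemma \ref{lem:prob}(1) give the first bound in \eqref{eq:delete}. They also give
\[
\|\tilde\Gamma_\pm-\Gamma^\circ_\pm\|_1\prec\kappa\cN^\circ,\qquad|\tilde\Gamma_\pm\x|+|\x^*\tilde\Gamma_\pm|\prec N^{-1/2}\cN^\circ .
\]
By \eqref{eq:SM}, $\Gamma_\pm=(I-R\x\x^*)\tilde\Gamma_\pm(I-\x\x^*R_\pm)$. Hence $\|\Gamma_\pm-\tilde\Gamma_\pm\|_1\prec\eta^{-2}N^{-1/2}\cN^\circ$, and the second bound in \eqref{eq:delete} follows.

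The first bound in \eqref{eq:means} is trivial in Case I. In Case II, apply \eqref{eq:split} with and without $\circ$. Using \eqref{eq:delete} and $|\x^*\Gamma^\circ_\pm\x|\prec\cN^\circ/N$, we find $\chi|\cN-\cN^\circ|\prec(\kappa/t)\cN^\circ$. Since $\chi$ is independent of $\cN^\circ$ and $\E\chi\ge1/2$, we get $\E\cN^\circ\le2\E[\chi\cN^\circ]\le C\E\cN$.

For the last bound, only the event $\chi=0$ remains. By independence and \eqref{eq:bad}, $\E[(1-\chi)\cN^\circ]\le C\kappa^2\E\cN^\circ$. By exchangeability and \eqref{eq:bad},
\[
\E[(1-\chi)\cN]=\E\Big[\frac1N\sum_\mu(1-\chi_\mu)\,\cN\Big]\prec\kappa^2\E\cN .
\]
Now use \eqref{eq:Gnorm}.
\end{proof}

\subsection{The moment estimate}

\begin{lemma}\label{lem:moment}
In both cases, $\E\Tr(T/t)^p\prec\kappa^{1/6}t^{-1}\,\E\cN$.
\end{lemma}

\begin{proof}
Write $\hat\Gamma_\pm:=\E\Gamma^\circ_\pm$ and $\hat\cN:=\E\cN$. Then $\|\hat\Gamma_\pm\|_1\prec\hat\cN$.

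\emph{Step 1: the cancellation.} By exchangeability,
\[
\E\Tr B\Gamma_\pm=N\E\big[|g|^{-2}\x^*\Gamma_\pm\x\big]-\Tr\Sigma\,\E\Gamma_\pm .
\]
Since $\sum_\mu(1-\chi_\mu)|g(\y_\mu)|^{-2}\x_\mu\x_\mu^*\le\kappa^2S$, we may insert $\chi$ in the first expectation at a cost $O_\prec(\kappa^2\hat\cN)$. By \eqref{eq:SM},
\[
\x^*\Gamma_\pm\x=g_1(g_1)_\pm\,\x^*\tilde\Gamma_\pm\x .
\]
Replace $g_1$ by $g$ using \eqref{eq:iso}, and $\tilde\Gamma_\pm$ by $\Gamma^\circ_\pm$ using \eqref{eq:delete}. Then average over the other observations, and remove $\chi$ using \eqref{eq:bad}. With \eqref{eq:means}, this gives
\[
\E\Tr B\Gamma_\pm=\E\big[(g_\pm/\bar g-1)\,\y^*\hat\Gamma_\pm\y\big]+O_\prec(\kappa\hat\cN).
\]
The coefficient vanishes for the minus sign, and has modulus $2s$ for the plus sign. So \eqref{eq:split} gives
\begin{equation}\label{eq:step1}
t\,\E\Tr(T/t)^p\prec\E\big[s|\y^*\hat\Gamma_+\y|\big]+\kappa\hat\cN .
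\end{equation}
By Lemma \ref{lem:stab}, it remains to check that $\hat\Gamma_+/\hat\cN$ satisfies \eqref{eq:approx}.

\emph{Step 2: observations with $\chi_\mu=1$.} Write $S=S_1+S_0$, where $S_1:=\sum_\mu\chi_\mu\x_\mu\x_\mu^*$. For deterministic $A$ with $\|A\|\le1$, \eqref{eq:SM} gives
\[
\E\Tr(S_1\Gamma_+A)=N\E\Big[\chi g_1\,\x^*\tilde\Gamma_+A\x-\chi g_1^2\,(\x^*\tilde\Gamma_+\x)(\x^*R^\circ A\x)\Big].
\]
Replace $g_1$ by $g$, $\tilde\Gamma_+$ by $\Gamma_+^\circ$, and $\x^*R^\circ A\x$ by $\x^*\Pi A\x=O_\prec(1)$. By \eqref{eq:iso} and \eqref{eq:delete}, the error is stochastically dominated by
\[
\kappa\,\E\big[(1+|g|^2)\cN^\circ\big]\le C\kappa\hat\cN ,
\]
where we used that $g$ and $\cN^\circ$ are independent. Now average over the other observations, and remove $\chi$ from the first term by \eqref{eq:bad}. Since $A$ is arbitrary,
\[
\big\|\E[S_1\Gamma_+]-\Theta\hat\Gamma_++V_1\Pi\big\|_1\prec\kappa\hat\cN,\qquad V_1:=\E\big[\chi g^2(\y^*\hat\Gamma_+\y)\,\x\x^*\big].
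\]
Combining this with \eqref{eq:Gnorm}, \eqref{eq:means} and \eqref{eq:dyson}, we obtain
\begin{equation}\label{eq:step2}
\big\|\Pi^{-1}\hat\Gamma_+-V_1\Pi+\E[S_0\Gamma_+]\big\|_1\prec\kappa\hat\cN .
\end{equation}

\emph{Step 3: observations with $\chi_\mu=0$.} Their contribution need not be small, but it becomes small after multiplication by $W$. On the event $\chi=0$, \eqref{eq:ward} gives
\[
|\Delta^{1/2}\Pi\x|^2\le\Imag q\le|g|^{-1}\le\kappa .
\]
Also $|\Pi\x|\prec1$ by \eqref{eq:norms}, and $W=\Delta^{1/2}\Pi+\ii\kappa W\Pi$ by \eqref{eq:W}. Hence $(1-\chi)|W\x|^2\prec\kappa$. Moreover, by \eqref{eq:bad},
\[
\big\|W\,\E[(1-\chi)\y\y^*]\,W^*\big\|\prec\kappa^{-1}\kappa^2=\kappa .
\]
Lemma \ref{lem:prob}(2) yields $\|WS_0W^*\|\prec\kappa$. Since $\|S_0\|\prec1$, it follows that $\|WS_0\|\prec\kappa^{1/2}$, and so
\[
\|W\,\E[S_0\Gamma_+]\|_1\prec\kappa^{1/2}\hat\cN .
\]
Similarly,
\[
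\big\|W(V[\hat\Gamma_+]-V_1)\Pi\big\|_1\le\E\big[(1-\chi)|g|^2\,|\y^*\hat\Gamma_+\y|\,|W\x|\,|\Pi\x|\big]\prec\kappa^{1/2}\hat\cN .
\]
Multiply the matrix in \eqref{eq:step2} by $W$, and use $\|W\|\le\kappa^{-1/2}$ and the last two bounds. This gives \eqref{eq:approx} for $\hat\Gamma_+/\hat\cN$, as required.
\end{proof}

\subsection{Conclusion of the proof}
Case I of Lemma \ref{lem:moment} gives $\E\Tr T^2\prec N\eta^{7/6}$. The matrix $FB-F^\circ B^\circ$ has rank at most $3$ and norm $O_\prec(1)$. Since $\Tr T^2=\Tr(FB)^2$, it follows that $|\Tr T^2-\Tr(T^\circ)^2|\prec1$. By Lemma \ref{lem:prob}(3),
\[
\|T^\circ\|_2^2\prec N\eta^{7/6}+\sqrt N\prec N\eta^{7/6}.
\]
Let $P$ be the spectral projection of $S^\circ$ onto $\{\lambda:|\lambda-E|>r\eta\}$, where $r:=\eta^{-1/18}$. The counting bound in Lemma \ref{lem:apriori} gives
\[
\|PT^\circ P\|_1\le\|B^\circ\|\Tr(F^\circ P)\prec N\eta/r .
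\]
The matrix $T^\circ-PT^\circ P$ has rank $O_\prec(Nr\eta)$ and Hilbert-Schmidt norm at most $\|T^\circ\|_2$. Therefore
\[
\|T^\circ\|_1\prec N\eta\,\big(r^{-1}+r^{1/2}\eta^{1/12}\big)=2N\eta^{1+1/18},
\]
which is \eqref{eq:trace}.

We may now use Case II. There $\kappa^{1/6}/t=\eta^{1/6000}$ is a fixed negative power of $N$. For large $N$, Lemma \ref{lem:moment} thus gives
\[
\E\Tr(T/t)^p\le\tfrac12\big(N+\E\Tr(T/t)^p\big),
\]
that is, $\E\Tr(T/t)^p\le N$. Since $p$ is arbitrary, Markov's inequality gives $\|T\|\prec\eta^{1/250}$, uniformly in $E\in[a,\ell]$.

By \eqref{eq:iso}, exchangeability and $|g|^{-1}\prec1$, we have $\|\hat S(z)-\Sigma-B\|\prec\omega^7$. A union bound makes these estimates simultaneous over a grid of mesh $N^{-1}$ in $[a,\ell]$. By \eqref{eq:SM}, $g_\mu^{-1}$ is Lipschitz in $E$ with constant $|\x_\mu|^2\eta^{-2}$. So $\hat S$ changes by $O_\prec(N^{-1}\eta^{-2})$ between $E$ and the nearest grid point. The matrix $F$ at that grid point commutes with $P_E$ and is at least $1/5$ on its range. This proves \eqref{eq:window} for $E\le\ell$. For $E>\ell$ we have $P_E=0$, outside an event whose probability is smaller than every power of $N$. Taking $E=\lambda_i$ gives \eqref{eq:main}. \qed

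\section{Proofs of the Corollaries and of Proposition \ref{prop:impossible}}

\begin{proof}[Proof of Corollary \ref{cor:LP}]
Apply the hypothesis to $A=\eta\Pi$. With \eqref{eq:iso}, it gives $|g_\mu^{-1}-g_\nu^{-1}|\prec\eta^2$ for all $\mu,\nu$. The grid argument above makes this simultaneous in $E\in[a,\ell]$. Since $|g_\nu|\le|z|/\eta$, we get $g_\nu/g_\mu=1+O_\prec(\eta)$. Averaging over $\nu$ gives
\[
1-N^{-1}\Tr SR=g_\mu\,(1+O_\prec(\eta)).
\]
As $\sum_\mu(\bu_i^*\x_\mu)^2=\lambda_i$, it follows that $\delta_i=\hat d_i(1+O_\prec(\eta))$ whenever $\lambda_i\ge a$. Now use \eqref{eq:main} and $\|\Sigma\|\le K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:MV}]
Let $\hat D_i$ be the eigenvalues of $\hat\Sigma$ and put $b_i:=1/\hat D_i$. The excess loss is
\[
\frac{M\sum_id_ib_i^2}{(\sum_ib_i)^2}-\frac{M}{\sum_id_i^{-1}}=\frac{M}{(\sum_ib_i)^2}\min_{\beta\in\mathbb{R}}\sum_id_i\Big(b_i-\frac\beta{d_i}\Big)^2\le\frac{C_K}M\sum_i(\hat D_i-d_i)^2 .
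\]
Truncation can only reduce the errors, so \eqref{eq:main} handles the indices with $\lambda_i\ge a$.

Suppose that $n\ge1$ indices remain. Let $\hat D$ be their common value, and let $\bar d$ be the mean of their $d_i$. Lemma \ref{lem:prob}(3) gives $|\Tr S-\Tr\Sigma|\prec\sqrt N$. Hence $n|\hat D-\bar d|\prec M\eta^{1/250}$. Since $|\hat D-\bar d|\le K$, the same bound holds for $n(\hat D-\bar d)^2$. All but $n_0$ of these $d_i$ are equal, so their sum of squared deviations from $\bar d$ is at most $K^2n_0$. This proves \eqref{eq:MV} and the Frobenius bound.

For the last claim, use \eqref{eq:SM} at $z=-a$. There $0<g_\mu\le1$, and
\[
\sum_\mu g_\mu=N-\sum_i\frac{\lambda_i}{\lambda_i+a}\ge\frac{n_0}2 .
\]
Fix $\epsilon,u>0$. If $n_0\ge\epsilon N$, then $S^\circ$ has at least $\epsilon N$ eigenvalues below $a$, because $S^\circ\le S$. Condition on any such $S^\circ$. By Markov's inequality, with probability at least $1-2\psi(u)$, at least half of the corresponding eigenvectors $\bv$ satisfy $|\bv^*\y|>u$. In that case $g_1^{-1}\ge\epsilon u^2/(4a)$. By exchangeability,
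\[
\frac\epsilon2\,\Prob(n_0\ge\epsilon N)\le\E\big[g_1\mathbf{1}(n_0\ge\epsilon N)\big]\le2\psi(u)+\frac{4a}{\epsilon u^2}.
\]
Let $N\to\infty$ and then $u\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:impossible}]
Let $\xi,\xi_1,\dots,\xi_N$ be independent and uniform on $\{1/2,3/2\}$, and put $D:=\diag(\xi_j)$. The family consists of two kinds of law. The first is the elliptical law of $\sqrt\xi\,\mathbf{z}$, with $\mathbf{z}$ an independent standard Gaussian vector. The second is the centered Gaussian law with $\Sigma=D$, for each value of $D$.

Let $Z$ be an $N\times N$ standard Gaussian matrix independent of $D$. Under the elliptical law, $S$ is distributed as $N^{-1}ZDZ^*$. Under the Gaussian laws, averaged over $D$, it is distributed as $N^{-1}D^{1/2}Z^*ZD^{1/2}$. These two matrices have the same eigenvalues.

Let $r$ be the largest value, over the family, of the expectation in the statement. Under the elliptical law $\bu_i^*\Sigma\bu_i=1$. So the triangle inequality shows that in the averaged Gaussian model
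\[
\E\,\frac1N\sum_{i:\lambda_i\ge a}|\bu_i^*D\bu_i-1|\le2r .
\]
In that model $\lambda_1\le7$ with probability tending to one, since $N^{-1}\|Z\|^2\to4$. The law of large numbers also gives
\[
\frac1N\sum_i\lambda_i(\bu_i^*D\bu_i-1)=\frac1N\Tr S(D-I)\longrightarrow\E[\xi(\xi-1)]=\frac14
\]
in probability. Eigenvalues below $a$ contribute at most $a$ to this average. Hence $2r\ge1/28-o(1)$, and $r\ge1/60$ for large $N$.
\end{proof}

\end{document}
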